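# The Broadcast Complexity of Event Triggered α-Fair Network Utility Maximization in Anonymous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how the number of broadcasts by the busiest link must grow with network scale in α-fair network utility maximization (NUM). Nodes share a clock, links measure their aggregate flow exactly, and a known number $N$ bounds route lengths, link sharing, weights and capacities. For deterministic anonymous protocols and fixed accuracy, the optimal count is $O(1)$ for $\alpha>1$, $\log^*N\pm O(1)$ for $\alpha=1$, and $\Theta(\log\log N)$ for $0<\alpha<1$. One algorithm attains all three upper bounds. Its links send only empty pulses, its sources send no messages, no link ever overflows, and accuracy $\epsilon$ costs an additive $O(1/\epsilon)$ pulses per link. The lower bounds allow unlimited time, message length and source messages. For $\alpha=1$, private randomness removes the dependence on $N$: expected error $\epsilon$ is reached with $O(1/\epsilon)$ pulses at every link.

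## I. INTRODUCTION

In network utility maximization, sources share links of limited capacity, and the links steer the sources by feedback [1], [2], [3]. Feedback consumes energy, and the first battery to run out belongs to the node that transmits most. It is therefore natural to ask how often the busiest link has to speak.

Event triggered algorithms were designed to reduce this feedback. Wan and Lemmon [4], [5] proved convergence of such algorithms and reported simulations in which the message count appears to be *scale-free*, that is, insensitive to route length and link sharing. Meng and Chen [6] gave a discrete time barrier algorithm designed to avoid overflow; see also [7]. In their example, three links broadcast 3, 525 and 66 times during 8201 iterations. The savings in these works are experimental. One-bit capacity signals are known to suffice for asymptotic convergence in a related setting [8].

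The strongest size-dependent guarantees that we know come from width-independent algorithms [9], [10], [11], in which every link reports in every round. For proportional fairness with error $\epsilon$ per source, they need $\epsilon^{-2}$ rounds [10] and $\epsilon^{-1}$ rounds [11], up to factors polylogarithmic in the problem size and $1/\epsilon$. The graphs of Kuhn, Moscibroda and Wattenhofer [12], [13] show that periodic reporting needs $\Omega(\log N/\log\log N)$ broadcasts (Remark 4). That argument does not apply when links choose their own broadcast times.

In this paper we settle the dependence on $N$ for deterministic anonymous protocols. The main contributions are as follows.

- We give a deterministic, overflow-free algorithm for weighted α-fair utilities. For accuracy $\epsilon$, each link sends at most
$$
\begin{cases}
O(1/\epsilon), & \alpha>1,\\
\log^*N+O(1/\epsilon), & \alpha=1,\\
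O(\log\log N+1/\epsilon), & 0<\alpha<1
\end{cases}
$$
pulses (Theorem 1).
- We prove that every deterministic anonymous protocol needs $\log^*N-O(1)$ broadcasts at some link for $\alpha=1$, and $\Omega(\log\log N)$ for $0<\alpha<1$ (Theorem 3). In this class, scale-free communication at every link is thus possible exactly when $\alpha>1$.
- We show that for $\alpha=1$, private randomness gives expected error $\epsilon$ with $O(1/\epsilon)$ pulses at every link (Theorem 2).

The algorithms assume a common clock, reliable delivery within one tick, exact flow measurement and knowledge of $N$. We do not claim that their dependence on $\epsilon$ is optimal.

*Notation:* The symbols $\preceq$ and $\succ$ denote componentwise inequalities. The number $\log^*x$ counts how often $\log_2$ must be applied to $x$ to reach a value at most 1. Hidden constants may depend on $\alpha$.

## II. MATHEMATICAL BACKGROUND

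### A. Fair Utilities

For $\alpha>0$, let
$$
u(x)=\frac{x^{1-\alpha}-1}{1-\alpha}\quad(\alpha\ne1),\qquad u(x)=\ln x\quad(\alpha=1).
$$
This function is increasing and concave, with $u(1)=0$ and $u(x)\le x-1$. Given positive weights $w_i$ with sum $W$, define the total utility $U$ and the mean rate $M$ by
$$
U(s)=\sum_i w_iu(s_i)=W\,u(M(s)).
$$
Thus $M$ is a weighted power mean, and $M(\lambda s)=\lambda M(s)$. The case $\alpha=1$ is proportional fairness, the case simulated in [6].

### B. Demands

For $q>0$, the function $wu(x)-qx$ has the unique maximizer $x=(w/q)^{1/\alpha}$, called the *demand* at price $q$. The derivative of the maximum value with respect to $q$ is minus the demand.

## III. PROBLEM FORMULATION

Source $i$ uses a set $\mathcal L_i$ of links. Link $j$ has capacity $c_j$ and carries a set $\mathcal S_j$ of sources. With $R$ the 0–1 routing matrix, the NUM problem is
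$$
\text{maximize } U(s)\quad\text{subject to } Rs\preceq c,\ s\succeq0. \tag{1}
$$
Let $s^*$ be its solution. The network has *scale* $N\ge2$ if all of $|\mathcal L_i|$, $|\mathcal S_j|$, $w_i$ and $c_j$ lie in $[1,N]$. The total number of nodes is unrestricted.

*Definition 1:* The error of a feasible $s$ is $\operatorname{err}(s)=\ln\bigl(M(s^*)/M(s)\bigr)$. A vector is *$\epsilon$-optimal* if it is feasible and has error at most $\epsilon$.

Equivalently, $s$ is feasible and $U(s)\ge U(e^{-\epsilon}s^*)$. For $\alpha=1$ the error equals $(U(s^*)-U(s))/W$.

*Definition 2:* A *deterministic anonymous protocol* proceeds in ticks of two steps.

1. Each source chooses its rate and may send one message to all of its links. Its action is a function of its weight and the multiset of broadcast histories of its links.
2. Each link stays silent or broadcasts one message to all of its sources. Its action is a function of its capacity and the multiset of rate and message histories of its sources, including the current tick.

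The two functions may also depend on the time, $\alpha$, $\epsilon$ and $N$. Messages and computation are unrestricted.

This is a form of the multiset broadcast model [14]. It contains the broadcasting protocol of [6] when the tuning parameters are common and fixed in advance. Our algorithms use much less: a link reads only its aggregate flow, and each broadcast is a *pulse* with no content.

*Definition 3:* The *broadcast complexity* $b_\alpha(N,\epsilon)$ is the least $k$ for which some such protocol, on every network of scale $N$, reaches an $\epsilon$-optimal rate vector before any link has broadcast more than $k$ times.

For link prices $p\succ0$, define the route prices, demands and loads
$$
q_i=\sum_{j\in\mathcal L_i}p_j,\qquad x_i(p)=(w_i/q_i)^{1/\alpha},\qquad y(p)=Rx(p).
$$
Call $p$ *admissible* if $y(p)\preceq c$. In a network of scale $N$,
$$
p_j\ge N^{1+\alpha}\quad\Longrightarrow\quad y_j(p)\le c_j, \tag{2}
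$$
because every source on link $j$ then demands at most $1/N$.

Until Section VI, let $0<\epsilon\le1$ and $\delta=\epsilon/3$. Our Lyapunov function is the dual function for slightly reduced capacities:
$$
D(p)=\max_{s}\ \bigl\{U(s)+p^T(e^{-\delta}c-Rs)\bigr\}.
$$
We evaluate $D$, $U$ and $M$ in units in which
$$
W=1,\qquad M(s^*)=e^\delta. \tag{3}
$$
To obtain these units, divide weights by $W$, divide rates and capacities by $\tilde M=e^{-\delta}M(s^*)$, and multiply prices by $\tilde M^\alpha/W$. This preserves the demand formula and is used only in the analysis. Taking $s=e^{-\delta}s^*$ shows that $D\ge0$.

## IV. CONVERGENCE ANALYSIS FOR EVENT TRIGGERED SWEEPS

### A. Pulse Communication Protocol

An *ascent* of a set $G$ of links starts with all links of $G$ active. In each tick, every active link with
$$
y_j(p)\le c_j \tag{4}
$$
sends a pulse and becomes inactive. The price of every link that remains active is then multiplied by $e^{\alpha\delta}$. A source can follow the prices on its route from the pulse times alone. Monotone price increases of this kind are familiar from clock auctions [15] and packing algorithms [16].

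*Lemma 1:* Suppose that all initial prices are at least $\vartheta^\alpha N^{1+\alpha}$ in the original units, where $0<\vartheta\le1$. Then each link of $G$ pulses exactly once within
$$
T(\vartheta)=1+\lceil\delta^{-1}\ln(1/\vartheta)\rceil
$$
ticks, and the final prices satisfy (4) for all $j\in G$. Moreover, $D$ does not increase during the ascent.

*Proof.* After $T(\vartheta)-1$ increases, a price is at least $N^{1+\alpha}$, so the link pulses by (2). Loads never increase, so (4) persists.

In one tick, every route price grows by a factor at most $e^{\alpha\delta}$. Hence every load stays at least $e^{-\delta}$ times its old value along the segment from the old prices to the new ones. A link whose price moves had $y_j>c_j$. On that segment it therefore has $\partial D/\partial p_j=e^{-\delta}c_j-y_j<0$. ■

*Lemma 2:* For $p\succ0$ and $0<\theta\le1$,
$$
D(\theta^\alpha p)\le\theta^\alpha D(p)+(1-\theta^\alpha)\,U\bigl(x(p)/\theta\bigr). \tag{5}
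$$

*Proof.* The demand at prices $\theta^\alpha p$ is $x=x(p)/\theta$. Thus
$$
D(\theta^\alpha p)=(1-\theta^\alpha)U(x)+\theta^\alpha\bigl[U(x)+p^T(e^{-\delta}c-Rx)\bigr],
$$
and the bracket is at most $D(p)$. ■

A *sweep* with parameter $\theta$ multiplies all prices by $\theta^\alpha$ and then runs an ascent of all links. It costs one pulse per link. It ends with admissible prices at which $D$ is at most the right side of (5).

### B. Removing the Network Scale

Start with $p_j=N^{1+\alpha}$ for all $j$, which is admissible by (2). There are at most $N$ times as many links as sources, and $1/(2N)\le\tilde M\le N$. In the units (3), this gives $c^Tp\le\tilde M^{\alpha-1}N^{3+\alpha}$. Also $U(x(p))\le u(e^\delta)\le1$. Hence
$$
D(p)\le c^Tp+U(x(p))\le B_0:=(2N)^{4+2\alpha}.
$$

Suppose that $p$ is admissible and $D(p)\le B_l$ with $B_l\ge1$. Since $M(x(p))\le e^\delta\le2$, a sweep with $\theta=1/B_l$ ends with $D\le B_{l+1}$, where
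$$
B_{l+1}=B_l^{1-\alpha}+u(2B_l). \tag{6}
$$
Each sweep thus essentially applies the utility function to the error bound. Let $n$ be the first index with $B_n\le\bar B$, where $\bar B$ is chosen as follows.

- For $\alpha>1$, take $\bar B=\alpha/(\alpha-1)$. Since $u\le1/(\alpha-1)$, we have $n\le1$.
- For $\alpha=1$, take $\bar B=64$. For $B_l>\bar B$ we have $B_{l+1}=1+\ln(2B_l)\le\log_2B_l$, so $n\le\log^*N+O(1)$.
- For $\alpha<1$, take $\bar B=(3/(1-\alpha))^{2/\alpha}$. For $B_l>\bar B$ we have $B_{l+1}\le3B_l^{1-\alpha}/(1-\alpha)\le B_l^{1-\alpha/2}$, so $n=O(1+\log\log N)$.

In all three cases, $\sum_{l<n}\ln B_l=O(\log N)$.

### C. Reaching the Prescribed Accuracy

Starting from admissible prices $p^1$, run $K$ sweeps with parameters
$$
\theta_k=\Bigl(\frac{k}{k+2}\Bigr)^{1/\alpha},\qquad k=1,\dots,K,
$$
where sweep $k$ takes $p^k$ to $p^{k+1}$. This schedule is borrowed from the Frank–Wolfe method [17]. Set
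$$
\bar s=\frac{\sum_{k=1}^K a_k\,x(p^k)}{\sum_{k=1}^Ka_k},\qquad a_k=\frac{k+1}{\theta_k}. \tag{7}
$$
Fix a constant $C=C(\alpha)$ such that $a_k\le k+1+C$ for all $k\ge1$.

*Lemma 3:* The vector $\bar s$ is feasible, and
$$
u\bigl((1+2C/K)M(\bar s)\bigr)\ge-2D(p^1)/K^2.
$$

*Proof.* The vector $\bar s$ is a convex combination of feasible vectors. Lemmas 1 and 2 give
$$
(k+1)(k+2)D(p^{k+1})\le k(k+1)D(p^k)+2(k+1)\,U\bigl(x(p^k)/\theta_k\bigr).
$$
Summing and using $D\ge0$ yields
$$
\sum_{k=1}^K(k+1)\,U\bigl(x(p^k)/\theta_k\bigr)\ge-D(p^1).
$$
Let $Z=\sum_{k=1}^K(k+1)\ge K^2/2$ and $\rho=\sum_ka_k/Z\le1+2C/K$. By concavity, $u(\rho M(\bar s))=U(\rho\bar s)\ge-D(p^1)/Z$. ■

## V. EVENT TRIGGERED NUM ALGORITHM IMPLEMENTATION

### A. Deterministic Algorithm

Let $K=\lceil(6C+12\bar B)/\epsilon\rceil$. Every node computes the list
$$
1/B_0,\ \dots,\ 1/B_{n-1},\ \theta_1,\ \dots,\ \theta_K.
$$
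The sweep for an entry $\theta$ lasts $T(\vartheta)$ ticks, where $\vartheta$ is the product of the entries up to and including $\theta$.

**Algorithm 1: Source $i$**

1. Set $p_j=N^{1+\alpha}$ for $j\in\mathcal L_i$.
2. For each $\theta$ in the list:
   - a) Record $x_i(p)$, and multiply the stored prices by $\theta^\alpha$.
   - b) In each tick of the sweep, transmit at rate $\theta x_i(p)$. At the end of the tick, multiply by $e^{\alpha\delta}$ the price of every link that has not pulsed in this sweep.
3. Transmit at the rate $\bar s_i$ in (7) from then on.

**Algorithm 2: Link $j$**

1. For each $\theta$ in the list, pulse at the first tick of the sweep at which the measured flow is at most $\theta c_j$.
2. Remain silent at all other times.

*Theorem 1:* Let $\alpha>0$ and $0<\epsilon\le1$. On every network of scale $N$, Algorithms 1 and 2 never violate a capacity constraint, and they settle at an $\epsilon$-optimal vector within $O(\epsilon^{-2}\log^2(N/\epsilon))$ ticks. Each link sends $n+O(1/\epsilon)$ pulses, where $n\le1$ for $\alpha>1$, $n\le\log^*N+O(1)$ for $\alpha=1$, and $n=O(1+\log\log N)$ for $\alpha<1$.

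*Proof.* The measured flow is $\theta y_j(p)$, so the trigger is (4). Prices decrease only in Step 2a, so Lemma 1 applies to every sweep. At the first tick of a sweep, the rates equal the demands at the preceding admissible prices. They do not increase during the sweep. Since $\bar s$ is also feasible, no link ever overflows.

Section IV-B gives $D(p^1)\le\bar B$. By Lemma 3 and $u(x)\le x-1$,
$$
(1+2C/K)M(\bar s)\ge1-2\bar B/K^2\ge1/2.
$$
Therefore
$$
\operatorname{err}(\bar s)=\delta-\ln M(\bar s)\le\delta+2C/K+4\bar B/K^2\le\epsilon.
$$
There are $n+K$ sweeps, and $\ln(1/\vartheta)=O(\log(N/\epsilon))$ in each. ■

*Remark 1:* A link needs no knowledge of weights, routes or prices, including its own price. The information it conveys lies in the timing of its pulses, which is why the common clock is needed.

### B. Randomized Algorithm for Proportional Fairness

Let $\alpha=1$, and give the links independent private coins. We replace the first $n$ sweeps by two stages in which each link pulses at most three times in total.

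*Covering stage.* This is the parallel greedy set cover procedure of [18], with weights. Let $H=\lceil2\log_2N\rceil$, and pass through the levels $\phi=2^H,2^{H-1},\dots,2^{-H}$. Within each level, a probability $\pi$ starts at the largest power of two not exceeding $1/(N(2H+1))$ and doubles every tick. The last tick of the level has $\pi=1$.

A source is *uncovered* until one of its links pulses. Uncovered sources transmit at rate $w_i/N^2$, and the others at rate 0. These rates are feasible and reveal to each link its uncovered weight. A link is a *candidate* if that weight is at least $\phi c_j$. Each candidate pulses with probability $\pi$.

A link pulses at most once, and every source is covered by the end. Let $f_j$ be the level at which link $j$ pulses, or 0 if it never does. Let $\phi_i$ be the level at which source $i$ is covered.

*Lemma 4:* We have $\mathbb E[c^Tf]\le3W$. Moreover, in every outcome,
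$$
\sum_{i\in\mathcal S_j:\ \phi_i<v}w_i\le2vc_j\qquad\text{for all } j \text{ and } v>0. \tag{8}
$$

*Proof.* Let $X_i$ count the links of source $i$ that pulse in the tick in which it is covered. Then $c^Tf\le\sum_iw_iX_i$. Let $\nu_t$ be the number of candidates on route $i$ at tick $t$ if $i$ is uncovered, and 0 otherwise. Then $\mathbb EX_i=\sum_t\mathbb E[\nu_t\pi_t]$.

The first ticks of the levels contribute at most 1 in total. Within a level, candidates only disappear. Conditionally on the history before tick $t$, the expectation of $\nu_{t+1}\pi_{t+1}$ is thus at most $2\nu_t\pi_t(1-\pi_t)^{\nu_t}$. This is at most twice the conditional probability that $i$ becomes covered at tick $t$. Hence $\mathbb EX_i\le3$.

For (8), let $\phi<2v$ be the least power of two with $\phi\ge v$. If $\phi<2^{-H}$, the sum is empty. If $\phi>2^H$, it is at most $N^2\le\phi c_j$. Otherwise, its sources remain uncovered after level $\phi$, whose last tick has $\pi=1$. Their weight is then less than $\phi c_j$. ■

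*Sampling stage.* Keep $B_0$ and $\bar B=64$, but replace (6) by
$$
B_{l+1}=8+2\ln B_l,
$$
and redefine $n$ accordingly. For $l<n$ we have $B_{l+1}\le B_l^{3/4}\le B_l/2$, so $\sum_{l<n}1/B_l<1$. Each link independently selects at most one index in $\{1,\dots,n-1\}$, choosing $l$ with probability $1/B_l$. Let $G_l$ be the set of links that chose $l$, and let $G_n$ contain all links. Before the stage, $n-1$ ticks at zero rates are reserved, and a link of $G_l$ identifies itself by one additional pulse in the $l$th of them.

Start from $p^{(0)}_j=N^2$. For $l=1,\dots,n$, obtain $p^{(l)}$ by an ascent of $G_l$ from the prices
$$
p^{(l-1)}/B_{l-1}+f.
$$
During this ascent, sources transmit $\vartheta x_i(p)$ and links use the threshold $\vartheta c_j$, where $\vartheta=\prod_{l'<l}B_{l'}^{-1}$. All prices are at least $\vartheta N^2$, so Lemma 1 applies and the rates are feasible. Finally, run the $K$ sweeps of Section IV-C from the admissible prices $p^1=p^{(n)}$.

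*Theorem 2:* Let $\alpha=1$ and $0<\epsilon\le1$. On every network of scale $N$, the randomized algorithm settles within $O(\epsilon^{-2}\log^2(N/\epsilon))$ ticks at a vector $\bar s$ with $\mathbb E\operatorname{err}(\bar s)\le\epsilon$. In every outcome, no link overflows and each link sends at most $K+4=O(1/\epsilon)$ pulses.

*Proof.* The bounds on time, flows and pulses follow from the construction. For the error, we first show that
$$
\mathbb E\,U(x(p^{(l)}))\le\ln B_l+4,\qquad0\le l<n. \tag{9}
$$
For $l=0$ this follows from admissibility, so let $l\ge1$.

Take optimal multipliers $p^*$ for (1), with route prices $q_i^*$. They satisfy $s_i^*=w_i/q_i^*$ and $c^Tp^*=1$. If $q_i$ are the route prices of $p^{(l)}$, then
$$
U(x(p^{(l)}))=\delta+\sum_iw_i\ln(q_i^*/q_i).
$$
Put $\xi_i=\sum_{j\in\mathcal L_i\cap G_l}p_j^*$ and $\zeta_i=\max_{j\in\mathcal L_i}p_j^*$, and write $\ln^+=\max\{\ln,0\}$. Since $q_i\ge\phi_i$ and $\ln(a+b)\le a+\ln^+b$,
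$$
\ln\frac{q_i^*}{q_i}\le\ln\frac{q_i^*}{\xi_i+\zeta_i}+\frac{\xi_i}{q_i}+\ln^+\frac{\zeta_i}{\phi_i}.
$$
We bound the three terms in turn.

Let $\xi_{i,-j}$ be $\xi_i$ without the contribution of link $j$. Summing over $j\in\mathcal L_i$ with $p_j^*>0$ and using independence,
$$
\mathbb E\frac{q_i^*}{\xi_i+\zeta_i}\le\sum_j\mathbb E\frac{p_j^*}{\xi_{i,-j}+p_j^*}=B_l\,\mathbb E\sum_{j\in G_l}\frac{p_j^*}{\xi_i}\le B_l.
$$
By Jensen's inequality, the first term has expectation at most $\ln B_l$.

For the second term, Lemma 1 gives
$$
\sum_iw_i\xi_i/q_i=\sum_{j\in G_l}p_j^*\,y_j(p^{(l)})\le c^Tp^*=1.
$$

For the third term, we use (8), much as in the analysis of greedy minimum entropy set cover [19]:
$$
\sum_iw_i\ln^+\frac{\zeta_i}{\phi_i}\le\sum_j\int_0^{p_j^*}\Bigl(\sum_{i\in\mathcal S_j:\ \phi_i<v}w_i\Bigr)\frac{dv}{v}\le2c^Tp^*=2.
$$
This proves (9).

Adding $f$ to the prices increases $D$ by at most $c^Tf$. If $\mathbb ED(p^{(l)})\le B_l$, then Lemmas 1, 2 and 4 together with (9) give
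$$
\mathbb ED(p^{(l+1)})\le3+1+(2\ln B_l+4)=B_{l+1}.
$$
Thus $\mathbb ED(p^1)\le\bar B$. Lemma 3 with $u=\ln$ now yields $\mathbb E\operatorname{err}(\bar s)\le\delta+2C/K+2\bar B/K^2\le\epsilon$. ■

## VI. WORST-CASE EXAMPLES

*Theorem 3:* Fix $0<\alpha\le1$ and any $\epsilon>0$. For all sufficiently large $N$ there is an integer $k$, with
$$
k\ge\log^*N-O(1)\quad(\alpha=1),\qquad k=\Omega(\log\log N)\quad(\alpha<1),
$$
such that the following holds. For every deterministic anonymous protocol, there is a network with unit weights, unit capacities, at most $N$ sources and at most $N$ links on which no rate vector is $\epsilon$-optimal until some link has broadcast more than $k$ times. The constants depend only on $\alpha$ and $\epsilon$.

The proof builds the network while watching the protocol. Whenever a class of links broadcasts, we hide a smaller instance inside that class, padded with other traffic so that its links could not yet have seen it. Padding of degrees also appears in [12]. Repeated class splitting appears in lower bounds for exact color refinement [20]. Here the hidden instances must in addition carry a substantial part of the optimal utility.

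### A. Templates and Operations

Let $g_0\ge4$ be an integer, chosen later in terms of $\alpha$ and $\epsilon$. Define
$$
\begin{aligned}
&m_\ell=g_\ell,&&g_{\ell+1}=g_\ell^{\,2m_\ell+1}&&(\alpha=1),\\
&m_\ell=2,&&g_{\ell+1}=g_\ell^{\lceil7/(1-\alpha)\rceil}&&(\alpha<1).
\end{aligned}
$$
In both cases,
$$
g_{\ell-1}^{\,m_{\ell-1}+1/2}\le g_\ell^{1/2},\qquad\sum_{\ell\ge0}\frac1{g_\ell}\le\frac2{g_0},\qquad\sum_{\ell\ge1}g_\ell^{-1/2}\le1. \tag{10}
$$

A *template* has source types $A$ with masses $\sigma_A>0$, link types $J$ with masses $\lambda_J>0$, and incidences $n_{AJ}\ge0$. All entries are rational, and each family of masses sums to 1. The *degree* of $A$ on $J$ is $n_{AJ}/\lambda_J$.

Let $Q$ be a positive multiple of the product of the numerators and denominators of all nonzero entries. Realize the template with $Q^2\sigma_A$ sources of type $A$ and $Q^2\lambda_J$ links of type $J$. Join them so that each $A$-source uses $Qn_{AJ}/\sigma_A$ links of type $J$ and each $J$-link carries $Qn_{AJ}/\lambda_J$ sources of type $A$. These numbers are integers, do not exceed the class sizes, and give the same edge count. A round-robin assignment therefore achieves them. One value of $Q$, fixed in Section VI-D, serves for all templates.

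By induction on time, nodes of the same type act identically. We measure rates in units of $1/Q$, so feasibility reads
$$
\sum_A(n_{AJ}/\lambda_J)\,s_A\le1\qquad\text{for every } J.
$$

A *block* of level $\ell$ consists of a source type $A$, its *owner*, and link types $J_1,\dots,J_r$ with $r\ge2$. With $g=g_\ell$, we require that

- the owner's degrees on these types are $d,gd,g^2d,\dots$, where $d$ is called the *base degree*;
- the owner's incidences on them are proportional to $1,g^{-1},g^{-2},\dots$.

Thus $J_1$ holds at least a fraction $1-1/g$ of the owner's incidences in the block. The owner may use other links, and other sources may use the links of the block. Distinct blocks will have distinct owners and disjoint link types.

The initial template is one block of level $k$. It has a single source type and link types $J_1,\dots,J_{m_k}$, where $J_b$ has mass proportional to $g_k^{-2b}$ and degree $g_k^b$.

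An operation on a block splits its owner $A$ into types $A'$ and $A''$ by dividing its incidences inside the block. If $A'$ receives a fraction $\chi$ of their total, it also receives the fraction $\chi$ of $\sigma_A$ and of each incidence outside the block. Everything else goes to $A''$.

For $\ell\ge1$, write $h=g_{\ell-1}$ and $m=m_{\ell-1}$. To *plant* in a type $J$ of the block, first divide $J$ into types $J'_1,\dots,J'_m$. Share its mass, and its incidence with each source type, in proportion to $h^{-2b}$. Then give $A'$ the fraction $h^{b-1-m}$ of the owner's incidence on $J'_b$. Now $A'$ and $J'_1,\dots,J'_m$ form a block of level $\ell-1$. Its base degree is $h^{-m}$ times the degree of $A$ on $J$.

There are three operations.

- **(P1)** Plant in $J_1$. If $r\ge3$, the old block continues with owner $A''$, types $J_2,\dots,J_r$ and base degree $gd$. If $r=2$, it ends and $A''$ is *discarded*.
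- **(P2)** Plant in some $J_b$ with $b\ge2$, and also give $A'$ the owner's entire incidence on $J_1$. The old block ends and $A''$ is discarded.
- **(C)** Give $A'$ the owner's incidence on $J_1$ and nothing else in the block. The block ends, $A''$ is discarded, and $A'$ is a *winner* with *target rate* $1/d$.

Discarded types remain in the network, but they are never split again.

### B. The Adversary

*Lemma 5:* Suppose that all links of a block have the same broadcast history before tick $t$. After an operation on that block, every type acts at all ticks up to and including $t$ as its parent type did before the operation.

*Proof.* Use induction on the tick. A source of type $A'$ or $A''$ has as many links in the block as an $A$-source had, and these links have identical histories. It also has the same number of links of each outside type. Every other source has the same number of links descending from each old type. Thus all sources see the same multisets as before and act as before.

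Every link carries the same number of sources descending from each old source type. It too sees the same multiset and acts as before. ■

The adversary maintains the following invariant: *the links of each block of level $\ell$ have a common history, which contains at least $k-\ell$ broadcasts.*

At tick $t$, it examines the protocol on the current template. If a link in a block of level 0 broadcasts, it sets $\tau=t$ and stops. Otherwise, it treats each block that existed at the start of the tick and contains a broadcasting link. If some $J_b$ with $b\ge2$ broadcasts, it applies (P2) to that type. If only $J_1$ broadcasts, it applies (P1).

By Lemma 5, the execution through tick $t$ is preserved. Each new block descends from a single type that has just broadcast, and all other blocks were silent. The invariant therefore persists.

If the adversary never stops, set $\tau=\infty$. Only finitely many operations are possible, so the template is eventually constant. In either case, finish by applying (C) to every remaining block. By Lemma 5, this preserves the execution at all ticks $t\le\tau$.

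If $\tau$ is finite, some link of the final network has made more than $k$ broadcasts by the end of tick $\tau$. It suffices to show that a feasible rate vector $s$ occurring at a tick $t\le\tau$ has error greater than $\epsilon$.

Let $z$ give each winner its target rate and every other source rate 0. Under $s$, the two types created by (C) have equal rates, and $A''$ has degree $gd$ on $J_2$. Feasibility forces their common rate to be at most $1/(gd)$. In particular,
$$
z_i\ge g_0s_i\qquad\text{for every winner } i. \tag{11}
$$

*Lemma 6:* The vector $z/2$ is feasible.

*Proof.* We claim that every winner descending from the owner of a block, with parameter $g$ and base degree $d$, has target at most $g^{1/2}/d$. Use backward induction over the operations. For (C) the claim is clear. If we plant in a type on which the owner has degree $d'\ge d$, then by (10) the descendants of $A'$ have targets at most
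$$
h^{1/2}h^m/d'\le g^{1/2}/d'. \tag{12}
$$
If the block continues, the descendants of $A''$ have targets at most $g^{1/2}/(gd)$. This proves the claim.

Now follow one final link type through its ancestors. Operations preserve the total degree on it of the descendants of any source type. Initially, all its traffic belongs to the owner of its block. Traffic loses this status only when the link leaves a block, which happens at most once per level. The traffic released at such a moment contributes as follows to the load of $z$.

- In (P1), a link of $J_1$ releases $A''$, with degree at most $d$ and targets at most $g^{1/2}/(gd)$. The contribution is at most $g^{-1/2}$.
- In (P2), a link of $J_1$ releases $A'$, with degree $d$. By (12) with $d'\ge gd$, the contribution is at most $g^{-1/2}$.
- In (C), a link of $J_1$ releases a winner. The contribution is 1, and the link joins no further block.

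In every other case, the released traffic is discarded and contributes 0. By (10), the total load is at most 2. ■

### C. The Loss of Utility

*The case $\alpha=1$.* Each block discards one type, at the moment it ends. If it ends by (P2) or (C), it discards at most a fraction $1/g$ of its original owner.

Otherwise, it undergoes (P1) exactly $m_\ell-1=g-1$ times. Each application gives $A'$ a fraction $\chi\ge h^{-m}/2\ge g^{-1/2}$ of the current owner. The discarded fraction is then at most
$$
\exp\bigl(-(g-1)/\sqrt g\bigr)\le1/g,
$$
where we used $\ln g\le(g-1)/\sqrt g$.

The original owners of blocks of a given level have total mass at most 1. By (10), the winners therefore have mass at least $1/2$. By Lemma 6, the vector $(s+z)/3$ is feasible. Comparing it with $s$ and using (11) gives
$$
\operatorname{err}(s)\ge\tfrac12\ln g_0-\ln3. \tag{13}
$$

*The case $\alpha<1$.* Put $\gamma=1-\alpha$, and call $\sigma_As_A^\gamma$ the *value* of type $A$. The values sum to $M(s)^\gamma$.

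Since $m_\ell=2$, every operation ends its block. The blocks therefore form a chain of levels $k,k-1,\dots,\ell_0$, and the last one undergoes (C). Let $\sigma_\ell$ and $d_\ell$ be the owner mass and base degree at level $\ell$, and put
$$
V_\ell=\sigma_\ell d_\ell^{-\gamma},\qquad V=V_{\ell_0}.
$$
Consider a level $\ell>\ell_0$, with $g=g_\ell$ and $h=g_{\ell-1}$.

- In (P1), we have $\sigma_{\ell-1}\ge\sigma_\ell/(2h^2)$ and $d_{\ell-1}\le d_\ell$, so $V_\ell\le2h^2V_{\ell-1}$. The discarded type has degree $gd_\ell$ on $J_2$. Its value is at most $g^{-\gamma}V_\ell\le2h^2g^{-\gamma}V_{\ell-1}$.
- In (P2), we have $\sigma_{\ell-1}\ge\sigma_\ell/2$ and $d_{\ell-1}\le gd_\ell$, so $V_\ell\le2g^\gamma V_{\ell-1}$. The discarded type has mass at most $\sigma_\ell/g$ and degree at least $gd_\ell/2$ on the pieces of $J_2$. Its value is at most $2g^{-1-\gamma}V_\ell\le4g^{-1}V_{\ell-1}$.

In both cases $V_\ell\le g_\ell^2V_{\ell-1}$. Applying this at the lower levels gives
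$$
V_{\ell-1}\le V\prod_{l<\ell}g_l^2\le h^3V.
$$
Since $g^\gamma\ge h^7$, the value discarded at level $\ell$ is at most $h^3g^{-\gamma}V_{\ell-1}\le V/h$.

The two types created by (C) have total value at most $g_0^{-\gamma}V$. By (10),
$$
M(s)^\gamma\le(g_0^{-\gamma}+2/g_0)V\le3g_0^{-\gamma}V.
$$
The winner has mass at least $\sigma_{\ell_0}/2$, so $M(z/2)^\gamma\ge V/4$. Lemma 6 now gives
$$
\operatorname{err}(s)\ge\ln g_0-\gamma^{-1}\ln12. \tag{14}
$$

Choose $g_0$ so that the right side of (13), respectively (14), exceeds $\epsilon$. This choice is independent of $k$.

### D. The Size of the Network

Let $Q=Q_k$ be the product of the numerators and denominators of all nonzero entries in all templates reachable from the initial one. It does not depend on the protocol. Every realized network has $Q_k^2$ sources and $Q_k^2$ links.

The initial entries and the planting proportions have $O(m_k\log g_k)$ bits. An operation computes each new entry by a rational formula of size $O(m_k)$ in these proportions and the old entries. It therefore multiplies a common bound on the bit lengths by $O(m_k)$.

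For $\alpha<1$, there are at most $k+1$ operations, with at most three choices each. Every template has $O(k^2)$ entries, and $\log g_k=2^{O(k)}$. Hence $\log Q_k=2^{O(k)}$.

For $\alpha=1$, a block undergoes at most $g_k$ operations, each creating at most one block. There are thus at most $(k+1)g_k^{k+1}$ operations. Each has at most as many choices as there are link types and blocks together. Since $k\le g_k$, it follows that $Q_k$ is bounded by a fixed number of exponentiations of $g_k$. Moreover, $3(2g+1)\log_2g\le g^3$ for $g\ge4$, so $g_{\ell+1}^3\le2^{g_\ell^3}$. Hence
$$
\log^*Q_k^2\le\log^*g_k+O(1)\le k+O(1).
$$

Take the largest $k$ with $Q_k^2\le N$. Then $N<Q_{k+1}^2$, which gives the stated bounds on $k$ and proves Theorem 3. ■

Theorems 1 and 3 together give the following result.

*Corollary 1:* For fixed $\alpha>0$ and $0<\epsilon\le1$, as $N\to\infty$,
$$
b_\alpha(N,\epsilon)=
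\begin{cases}
O(1),&\alpha>1,\\
\log^*N\pm O(1),&\alpha=1,\\
\Theta(\log\log N),&0<\alpha<1.
\end{cases}
$$

*Remark 2:* Theorem 3 permits the protocol to overload links while it runs. Avoiding overflow therefore has no cost in the asymptotics of Corollary 1. The same holds for empty messages and silent sources.

*Remark 3:* Theorem 3 concerns the busiest link. It gives no lower bound on the average over links, and it does not cover nodes with identifiers.

*Remark 4:* For comparison, suppose that a deterministic anonymous protocol lets links broadcast only at common, predetermined ticks. The cluster tree construction [12], [13, Thm. 3.1], with $\beta=100(k+1)$, gives a graph of maximum degree at most $\beta^{k+1}$ and an independent set $C_0$ containing at least 99% of its vertices. Each vertex of $C_0$ has a neighbor with an isomorphic $k$-hop view.

Take the vertices as sources and the edges as unit links, with $\alpha=1$. Up to the $k$th broadcast tick, vertices with isomorphic $k$-hop views have equal rates. Feasibility then limits every rate in $C_0$ to $1/2$. Comparison with the feasible rates $0.9$ on $C_0$ and $0.1$ elsewhere shows that the error exceeds $1/2$. Such protocols thus need $\Omega(\log N/\log\log N)$ broadcast ticks, while event triggering needs only $\log^*N+O(1)$ broadcasts per link at the same accuracy.

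## VII. CONCLUSION

For deterministic anonymous protocols with a common clock, we determined how the broadcast count of the busiest link depends on network scale at fixed accuracy, for every α-fair utility with $\alpha>0$. The count is bounded exactly when $\alpha>1$. At proportional fairness it is $\log^*N$ up to an additive constant, and private randomness removes this term for expected error. The optimal dependence on $\epsilon$, the effect of randomness for $\alpha<1$, and the effect of delays and measurement noise are not resolved here.
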